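# Minimax Optimal Distributional Robustness of K-class Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A K-class estimator with fixed parameter $\kappa<1$ converges to the linear predictor with the smallest worst-case risk under interventions of strength $\gamma=1/(1-\kappa)$ (Jakobsen, 2021). We determine how closely this risk can be approached from $n$ observations of $d$ regressors and $q$ exogenous variables. In sub-Gaussian models with $n\gtrsim d+q$, and for every $\gamma\ge1$, the minimax relative excess risk is of order $\min\{\psi,\psi^2\}$, where $\psi^2=\gamma d/n+\gamma^2dq/n^2$. A K-class estimator with an explicit parameter attains this rate without conditions on identification or instrument strength. For $q\ge2$, no nonlinear method has a better rate. In Gaussian models with $\psi\to0$ and $q=o(n)$, we also find the exact minimax constant and attain it within the K-class. Our parameter can exceed one, even in under-identified models. Every parameter in $[0,1)$, and hence anchor regression and the PULSE, can lose a polynomial factor.

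**Keywords:** Causality, distributional robustness, instrumental variables, minimax rates

## 1 Introduction

A prediction model is often applied to a system that has been manipulated after training. Least squares offers no protection against such changes, while a causal model may be too cautious when they are bounded. For linear structural equation models, Jakobsen (2021, Theorem 2.1 and Proposition 2.2; see also Jakobsen and Peters, 2022) shows that the K-class estimators of Theil (1958) resolve this trade-off in the limit. For fixed $\kappa\in[0,1)$, the K-class estimator converges to the linear predictor that is minimax over a class $C(\kappa)$ of interventions on the exogenous variables.

That theorem keeps the model and $\kappa$ fixed. It does not say which interventions one can guard against with a given sample, or whether another method would do better. It also excludes data-driven parameters. This paper addresses all three points.

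### 1.1 Related Work

The population identity behind the theorem is due to Rothenhäusler et al. (2021). They also give a finite sample upper bound for sparse, $\ell_1$-penalized anchor regression with discrete anchors. In a related model with two environments, Kania and Wit (2022) bound the worst-case risk by its empirical version plus a remainder of order $\gamma(1+\|\alpha\|_1^2)\sqrt{\log d/n}$. Shen et al. (2023) and Kostin et al. (2024) enlarge the class of shifts, and Qu and Kwon (2024) consider Wasserstein neighborhoods. We know of no published matching upper and lower bounds in $(n,d,q,\kappa)$ for the K-class robustness problem.

Several of our ingredients have classical counterparts in the estimation of causal coefficients. The factor $n/(n-q)$ is the many-instrument correction of Nagar (1959) and Donald and Newey (2001). Reducing the parameter for stability goes back to Fuller (1977). The scale $\sqrt q$ appears in Chao and Swanson (2005), and Gaussian priors on the first stage appear in Chamberlain and Imbens (2004). Our use of parameters above one in under-identified models resembles negative ridge penalties in overparametrized regression (Kobak et al., 2020; Tsigler and Bartlett, 2023).

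### 1.2 Summary and Contributions

*(i) Finite sample robustness.* Theorem 2.1 bounds the excess worst-case risk for all $\kappa\in[0,1)$ simultaneously. The bound does not depend on the structural coefficients, and it covers data-driven parameters.

*(ii) Optimal rate.* Theorem 3.1 gives a matching lower bound, including for interventions so strong that the excess risk cannot vanish.

*(iii) Optimal constant.* Theorem 3.2 shows that a K-class estimator is asymptotically minimax among all prediction methods in Gaussian models.

*(iv) Parameters below one are not enough.* Proposition 3.3 shows that no tuning within $[0,1)$ attains the rate in general.

All proofs are in the appendices.

## 2 Finite Sample Robustness of K-class Estimators

### 2.1 Setup and Assumptions

Let a target $Y$, endogenous variables $X$ and hidden variables $H$ solve

$$[\,Y\;X^\top\;H^\top]:=[\,Y\;X^\top\;H^\top]B+A^\top M+\varepsilon^\top ,$$

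where $A\in\mathbb R^q$ is exogenous and $I-B$ is invertible. We predict $Y$ from $Z=(X_*,A_*)\in\mathbb R^d$, which consists of $d_1$ coordinates of $X$ and $d-d_1$ coordinates of $A$. Bold letters denote matrices of $n$ i.i.d. observations.

**Assumption 2.1.**

(a) $A$ and $\varepsilon$ are independent, $E[\varepsilon]=0$, and $E[AA^\top]$ and $\mathrm{Var}(\varepsilon)$ are positive definite.

(b) There is a constant $K$ such that every linear combination $V$ of the coordinates of $A$, or of those of $\varepsilon$, with $E[V^2]=1$ satisfies $E\exp(V^2/K^2)\le2$.

(c) If $d_1>q$, then $E[A]=0$.

The instruments may be weak or invalid, and the model may be under-identified.

Let $P$ be the projection onto the columns of $\mathbf A$, and let $P^\perp=I-P$. The K-class estimator with parameter $k\in\mathbb R$ is

$$\hat\alpha(k)=(\mathbf Z^\top(I-kP^\perp)\mathbf Z)^{-1}\mathbf Z^\top(I-kP^\perp)\mathbf Y .$$

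If the inverse does not exist at $k=1$, we take the limit $k\uparrow1$. We distinguish $k$ from the parameter $\kappa\in[0,1)$ of the intervention class

$$C(\kappa)=\{a:\ \mathrm{Cov}(a,\varepsilon)=0,\ E[aa^\top]\preceq\gamma E[AA^\top]\},\qquad\gamma=\frac1{1-\kappa}.$$

For a measurable predictor $f$, define the worst-case risk and the relative excess risk by

$$R_\kappa(f)=\sup_{a\in C(\kappa)}E^{\mathrm{do}(A:=a)}[(Y-f(Z))^2],\qquad \mathcal E_\kappa(f)=\frac{R_\kappa(f)}{\min_\alpha R_\kappa(\alpha)}-1 .$$

Here a vector $\alpha$ stands for the predictor $z\mapsto\alpha^\top z$. An undefined estimator has excess risk $\infty$. The result of Jakobsen (2021) says that $\mathcal E_\kappa(\hat\alpha(\kappa))\to0$ in probability for a fixed model and fixed $\kappa$.

### 2.2 A Uniform Bound on the Excess Risk

For $t\ge0$, put

$$\lambda=\frac n\gamma,\qquad\psi_t=\frac{\sqrt{(d+t)(\lambda+q+t)}}{\lambda},\qquad\psi=\psi_0 .$$

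**Theorem 2.1 (Finite sample robustness).** *There are constants $c,c_0,C>0$, depending only on $K$, with the following property. Let Assumption 2.1 hold, let $t\ge1$ and let $n\ge C(d+q+t)$. With probability at least $1-e^{-t}$, both statements below hold for all $\kappa\in[0,1)$.*

*(a) If $|k|\le2$ and $\delta:=\psi_t+|k(n-q)-n\kappa|/\lambda\le c$, then $\mathcal E_\kappa(\hat\alpha(k))\le C\delta^2$.*

*(b) The parameter*

$$k^\star(\kappa)=\frac{n\kappa-c_0\lambda\psi_t}{n-\max\{q,d_1\}}$$

*satisfies $\mathcal E_\kappa(\hat\alpha(k^\star(\kappa)))\le C\min\{\psi_t,\psi_t^2\}$.*

For the plug-in choice $k=\kappa$, part (a) has $\delta=\psi_t+(\gamma-1)q/n$. The choice $k=n\kappa/(n-q)$ removes the second term without any tuning.

Part (b) has no smallness condition. For strong interventions $k^\star$ can exceed one. If $d_1>q$, the empirical K-class loss is then unbounded below and the estimator is a saddle point. The representation as a penalized regression is therefore unavailable, and the proof uses the normal equations instead.

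**Corollary 2.2 (Data-driven parameters).** *Let $\hat k\in[0,1]$ be any function of the data, and put $\hat\kappa=\hat k(1-q/n)$ and $\hat\lambda=n(1-\hat\kappa)$. On the event of Theorem 2.1, and for a constant $C'$ depending only on $K$,*

$$\hat\lambda\ge C'(d+t)\quad\Longrightarrow\quad\mathcal E_{\hat\kappa}(\hat\alpha(\hat k))\le C'(d+t)/\hat\lambda .$$

This applies to the PULSE in its K-class representation. With $\hat k=1$, it shows that two-stage least squares with $q\gg d$ is nearly optimal for interventions of strength $n/q$.

**Remark 2.3.** For a fixed model with only second moments and Assumption 2.1(a), the proof still gives $\sup_{\gamma\le\gamma_n}\mathcal E_\kappa(\hat\alpha(\kappa))\to0$ in probability whenever $\gamma_n=o(n)$.

## 3 Optimality of K-class Estimators

A *method* is a possibly randomized map from the data to measurable predictors. Let $\mathcal G_{d,q}$ be the class of models satisfying Assumption 2.1(a) in which $A$ and $\varepsilon$ are centered Gaussian. In these models $\mathcal E_\kappa(f)\ge0$ for every $f$. Indeed, a centered Gaussian intervention with covariance $\gamma E[AA^\top]$ is worst-case for all linear predictors, and under it the best predictor is linear.

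### 3.1 A Matching Lower Bound

**Theorem 3.1 (Lower bound).** *There is a universal $c>0$ with the following property. Let $n\ge q\ge1$, $d\ge1$ and $\kappa\in[0,1)$. Let $\hat f$ be any method, required to be linear if both $q=1$ and $\gamma>n$. Then, in some model of $\mathcal G_{d,q}$,*

$$\Pr\big(\mathcal E_\kappa(\hat f)\ge c\min\{\psi,\psi^2\}\big)\ge1/10 .$$

Theorem 2.1(b) with $t=3$ matches this bound. The transition from small to large excess risk occurs at $\gamma\asymp n/(d+\sqrt{dq})$. Beyond it, the risk exceeds the population optimum by a factor of order $\sqrt{\gamma d/n}+\gamma\sqrt{dq}/n$.

### 3.2 The Exact Constant

**Theorem 3.2 (Asymptotic minimaxity).** *Let $d,q,\kappa$ depend on $n$ in such a way that $q/n\to0$ and*

$$\rho:=\max\{\gamma d/n,\ \gamma^2dq/n^2\}\to0 .$$

*Then, with the infimum over all methods,*

$$\inf_{\hat f}\sup_{\mathcal G_{d,q}}E\big[\min\{\mathcal E_\kappa(\hat f),1\}\big]=(1+o(1))\rho .$$

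*The K-class estimator with parameter $n\kappa/(n-q)$ attains this value up to a factor $1+o(1)$.*

### 3.3 Suboptimality of Parameters Below One

**Proposition 3.3.** *There are universal $c,C>0$ with the following property. Let $t\ge1$, $n\ge C(d+q+t)$ and $\max\{d,q\}\ge C(\min\{d,q\}+t)$. In some model of $\mathcal G_{d,q}$, with probability at least $1-e^{-t}$,*

$$1+\mathcal E_\kappa(\hat\alpha(k))\ge c\,\gamma\max\{d,q\}/n\qquad\text{for all }k,\kappa\in[0,1).$$

For $\gamma\ge n/\min\{d,q\}$, even an oracle choice of $k\in[0,1)$ thus loses a factor of order at least $\sqrt{\max\{d,q\}/\min\{d,q\}}$. If $d$ is fixed and $n/q\ll\gamma\ll n/\sqrt q$, the excess risk of every such choice diverges in this model, while that of $\hat\alpha(k^\star)$ vanishes.

## 4 Summary and Future Work

With a suitable parameter, K-class estimators are rate optimal for robust prediction at every intervention strength and every degree of identification. In the regime of Theorem 3.2, they also attain the optimal constant.

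The upper bounds require $n\gtrsim d+q$, so they do not cover sparse models with more variables than observations. The constant $c_0$ depends on $K$ and has not been optimized. We also leave open the rate for nonlinear methods when $q=1$ and $\gamma>n$.

## Appendix A: Proofs of Results in Section 2

In this appendix $c,C$ depend only on $K$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $D=d+t$, $Q=q+t$ and $m=d_1$.

### A.1 The Reduced Form and a High Probability Event

Write $W=(Y,Z^\top)^\top=\Pi^\top A+U$, where $U$ is linear in $\varepsilon$. After a linear change of $A$ in this equation, we may assume $E[AA^\top]=I$. The coordinates of $U$ belonging to $A_*$ vanish. The others, $U_0$ for $Y$ and $U_1\in\mathbb R^m$ for $X_*$, have a nonsingular joint covariance. For $v\in\mathbb R^{1+d}$, define

$$\|v\|_A^2=n|\Pi v|^2,\qquad\|v\|_U^2=E[(v^\top U)^2],\qquad L_\mu(v)=\|v\|_A^2+\mu\|v\|_U^2 .$$

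The form $L_\mu$ is positive definite for $\mu>0$. We use the same symbol for a quadratic form and its bilinear form.

With $v=(1,-\alpha^\top)^\top$, the risk under $\mathrm{do}(A:=a)$ is $E[(a^\top\Pi v)^2]+\|v\|_U^2$. Taking the supremum gives the known identity

$$R_\kappa(\alpha)=L_\lambda(v)/\lambda .$$

Let $v_\mu$ minimize $L_\mu$ among vectors with first coordinate one, and let $\hat v=(1,-\hat\alpha(k)^\top)^\top$.

We apply Lemma C.1 five times, so all of (A.1)–(A.4) below hold with probability at least $1-e^{-t}$. We work on this event.

First, apply it to the vector formed by the coordinates of $A$ in an orthonormal basis of $\mathrm{range}(\Pi)$ and a standardized version of $(U_0,U_1)$. Its dimension is at most $2(d+1)$. For all $v$, we get

$$\begin{gathered}\big||\mathbf A\Pi v|^2-\|v\|_A^2\big|\le C\sqrt{D/n}\,\|v\|_A^2,\qquad\big|n^{-1}|\mathbf Uv|^2-\|v\|_U^2\big|\le C\sqrt{D/n}\,\|v\|_U^2,\\ |\langle\mathbf A\Pi v,\mathbf Uv\rangle|\le C\sqrt D\,\|v\|_A\|v\|_U .\end{gathered}\tag{A.1}$$

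Second, apply it to $A$:

$$\|n^{-1}\mathbf A^\top\mathbf A-I\|\le C\sqrt{Q/n}.\tag{A.2}$$

The sample size condition makes the relative errors in (A.1) and (A.2) at most $1/2$, and it ensures $d,q\le n/2$. In particular, $P$ has rank $q$.

Third, conditionally on $\mathbf A$,

$$\big||P\mathbf Uv|^2-q\|v\|_U^2\big|\le C(\sqrt{qD}+D)\|v\|_U^2 .\tag{A.3}$$

The last two applications are needed only if $m>q$. Write $\mathbf X_*=\mathbf A\Pi_1+\mathbf U_1$ and put

$$O=\mathbf A(\mathbf A^\top\mathbf A)^{-1/2},\qquad S=(\mathbf U_1^\top\mathbf U_1/n)^{1/2},\qquad\mathbf N=\mathbf U_1S^{-1}.$$

Let $\mathbf n_0$ be the component of $\mathbf U_0$ orthogonal to the columns of $\mathbf N$, scaled to length $\sqrt n$. These objects exist by (A.1) and (A.2). Define

$$T=O^\top\mathbf A\Pi_1S^{-1},\qquad G=O^\top\mathbf N,\qquad g=O^\top\mathbf n_0,\qquad\Delta=GG^\top-mI .$$

Then

$$\|\Delta\|\le C\sqrt{DQ},\qquad|g|\le C\sqrt Q,\qquad|Gp|\le C\sqrt Q\,|p|\quad\text{for }p\in\mathrm{range}(T^\top).\tag{A.4}$$

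To see this, condition on $\mathbf U$, and recall that $E[A]=0$ and $Q\le D$. For the projection $P_1=\mathbf N\mathbf N^\top/n$, Lemma C.1 gives $\|\mathbf A^\top P_1\mathbf A-mI\|\le C\sqrt{DQ}$. Multiplying $\mathbf A^\top P_1\mathbf A$ on both sides by $(\mathbf A^\top\mathbf A/n)^{-1/2}$ yields $GG^\top$. By (A.2), the additional error is at most $Cm\sqrt{Q/n}\le C\sqrt{DQ}$.

Next, let $P_2$ project onto the span of $\mathbf n_0$ and the columns of $\mathbf NS^{-1}\Pi_1^\top$. It depends only on $\mathbf U$ and has rank at most $q+1$, so Lemma C.1 gives $\|\mathbf A^\top P_2\|\le C\sqrt Q$. Its range contains $\mathbf n_0$ and $\mathbf Np$ for every $p\in\mathrm{range}(T^\top)$. Together with (A.2), this proves the other two bounds.

### A.2 The Convex Regime

The K-class normal equations say that $\hat L_k(\hat v,e)=0$ for every $e$ with first coordinate zero. Here, because $P^\perp\mathbf A=0$,

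$$\hat L_k(v):=v^\top\mathbf W^\top(I-kP^\perp)\mathbf Wv=|\mathbf A\Pi v|^2+2\langle\mathbf A\Pi v,\mathbf Uv\rangle+(1-k)|\mathbf Uv|^2+k|P\mathbf Uv|^2 .\tag{A.5}$$

Put $\mu_k=n(1-k)+kq$.

**Lemma A.1.** *Let $|k|\le2$, $0<\mu\le2n$ and*

$$\delta:=\frac{\sqrt{D(\mu+q)}+|\mu_k-\mu|}{\mu}\le c .$$

*Then $|\hat L_k-L_\mu|\le C\delta L_\mu$, the estimator $\hat\alpha(k)$ exists, and*

$$L_\mu(\hat v)-L_\mu(v_\mu)=L_\mu(\hat v-v_\mu)\le C\delta^2L_\mu(v_\mu).$$

**Proof of Lemma A.1:** By (A.1), (A.3) and (A.5),

$$|\hat L_k(v)-L_{\mu_k}(v)|\le C\Big[\sqrt{D/n}\,\|v\|_A^2+\sqrt D\,\|v\|_A\|v\|_U+\big(|1-k|\sqrt{nD}+\sqrt{qD}+D\big)\|v\|_U^2\Big].$$

Take $c\le1$. Then $|\mu_k|\le2\mu$, so $n|1-k|\le2(\mu+q)$. As $\mu+q\le3n$, it follows that $|1-k|\sqrt{nD}\le C\delta\mu$. Moreover, $D/\mu\le\delta^2$, $D/n\le2\delta^2$ and $2\sqrt\mu\|v\|_A\|v\|_U\le L_\mu(v)$. This proves the first claim.

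For small $c$, the form $\hat L_k$ is therefore positive definite, so $\hat v$ exists. With $e=\hat v-v_\mu$, we have $\hat L_k(\hat v,e)=L_\mu(v_\mu,e)=0$. Hence

$$(1-C\delta)L_\mu(e)\le\hat L_k(e)=-\hat L_k(v_\mu,e)=(L_\mu-\hat L_k)(v_\mu,e)\le C\delta\sqrt{L_\mu(v_\mu)L_\mu(e)} .\tag{A.6}$$

The remaining claims follow. $\square$

### A.3 The Under-identified Regime

**Lemma A.2.** *There is a constant $C_2$, depending only on $K$, with the following property. Let $m>q$, $C_2\sqrt{DQ}\le\nu\le2n$, $\nu\ne m$ and $k=(n-\nu)/(n-m)$. Then $\hat\alpha(k)$ exists, and every $v^*$ with first coordinate one satisfies*

$$\|\hat v\|_A^2\le CL_\nu(v^*),\qquad\|\hat v\|_U^2\le C\Big(1+\frac m\nu\Big)\frac{L_\nu(v^*)}\nu .$$

**Proof of Lemma A.2:** Let $\eta=1/120$. By (A.4), we can choose $C_2$ so that

$$\|\Delta\|\le\eta\nu,\qquad|g|\le\eta\sqrt\nu,\qquad|Gp|\le\eta\sqrt\nu\,|p|\quad\text{for }p\in\mathrm{range}(T^\top).$$

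Assign to each $v$ the coordinates $(x,u,\sigma)$ defined by

$$\mathbf A\Pi v=Ox,\qquad\mathbf Uv=\mathbf Nu+\sigma\mathbf n_0 .$$

The number $\sigma$ depends only on the first coordinate of $v$. By (A.1), $|x|^2$ and $|u|^2+\sigma^2$ are within a factor two of $\|v\|_A^2$ and $\|v\|_U^2$, respectively.

Let $v$ be any vector for which $\mathbf e:=(I-kP^\perp)\mathbf Wv$ satisfies $\mathbf Z^\top\mathbf e=0$. Let $v^*$ have the same first coordinate as $v$, and denote its coordinates by $(x^*,u^*,\sigma)$. Put

$$b=m-\nu,\qquad h=\frac n{n-m}\in[1,2],\qquad w=\frac{O^\top\mathbf e}b,\qquad p=T^\top w,\qquad s=kw-\frac x{n-m}.$$

Since $k-1=b/(n-m)$, we have

$$bw=x+Gu+\sigma g,\qquad\frac{\mathbf e}b=Os-\frac{\mathbf Nu+\sigma\mathbf n_0}{n-m}.$$

The vector $\mathbf e$ is orthogonal to the columns of $\mathbf X_*S^{-1}=OT+\mathbf N$. Thus $\mathbf N^\top\mathbf e=-bp$, which reads

$$hu=p+G^\top s.\tag{A.7}$$

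Multiply by $G$, and use $GG^\top=mI+\Delta$, $hb-mk=-\nu$ and $h-m/(n-m)=1$. This gives

$$-x=\nu w+h\sigma g+Gp+\Delta s.\tag{A.8}$$

Finally, $\mathbf W(v-v^*)$ lies in the column space of $\mathbf Z$ and is therefore orthogonal to $\mathbf e$. Hence

$$p^\top u-w^\top x=p^\top u^*-w^\top x^*.\tag{A.9}$$

Define $J,\vartheta\ge0$ by

$$J^2=\nu|w|^2+|p|^2,\qquad\vartheta^2=|x^*|^2/\nu+|u^*|^2+\sigma^2\le2L_\nu(v^*)/\nu .$$

Since $|k|\le2$ and $n-m\ge\nu/4$,

$$\nu|s|\le2\nu|w|+4|x|.\tag{A.10}$$

Inserting this into (A.8) gives $(1-4\eta)|x|/\sqrt\nu\le(1+3\eta)J+2\eta\vartheta$. Consequently,

$$|x|\le3\sqrt\nu\,(J+\vartheta),\qquad\sqrt\nu\,|s|\le14(J+\vartheta).$$

By (A.7) and (A.8), the left-hand side of (A.9) equals

$$h^{-1}|p|^2+\nu|w|^2+h^{-1}s^\top Gp+h\sigma w^\top g+w^\top Gp+w^\top\Delta s\ \ge\ \tfrac12J^2-30\eta J(J+\vartheta).$$

The right-hand side of (A.9) is at most $J\vartheta$. Therefore $J\le5\vartheta$ and $|x|\le18\sqrt\nu\,\vartheta$. From (A.7) and $\|G\|^2\le m+\nu$, we also get $|u|\le C\sqrt{1+m/\nu}\,\vartheta$.

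If the first coordinate of $v$ is zero, take $v^*=0$. Then $\vartheta=0$, which forces $v=0$. Thus $\mathbf Z^\top(I-kP^\perp)\mathbf Z$ is invertible. Taking $v=\hat v$ now gives the two bounds. $\square$

### A.4 Proofs of the Main Statements

**Proof of Theorem 2.1:** Since $\mu_k-\lambda=n\kappa-k(n-q)$, part (a) follows from Lemma A.1 with $\mu=\lambda$.

For part (b), put $\mu=\lambda(1+c_0\psi_t)$, so that

$$k^\star=\frac{n-\mu}{n-\max\{q,m\}},\qquad\mu\ge c_0\sqrt{DQ}.$$

We choose $c_0\ge C_2$ large enough for Case 2 below. We then choose the constant in the sample size condition so that $c_0\lambda\psi_t\le c_0\sqrt{2Dn}\le n$. This gives $\mu\le2n$ and $|k^\star|\le2$.

*Case 1: $(c_0+3)\psi_t\le c$, with $c\le1$ from part (a).* Here $d\le\lambda\psi_t^2\le\lambda\psi_t$. Hence

$$|k^\star(n-q)-n\kappa|\le c_0\lambda\psi_t+2d\le(c_0+2)\lambda\psi_t ,$$

and part (a) gives the bound $C\psi_t^2$.

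Outside Case 1, $\psi_t$ is bounded below by a constant. It then suffices to prove $L_\lambda(\hat v)\le C(1+\psi_t)L_\lambda(v_\lambda)$.

*Case 2: $m\le q$.* Here $\mu_{k^\star}=\mu$. Also $D\le2Q$, because $d\le m+q$. Thus

$$D(\mu+q)/\mu^2\le\sqrt2/c_0+1/c_0^2,$$

so Lemma A.1 applies when $c_0$ is large. It gives

$$L_\lambda(\hat v)\le L_\mu(\hat v)\le CL_\mu(v_\lambda)\le C(\mu/\lambda)L_\lambda(v_\lambda).$$

*Case 3: $m>q$.* If $\mu\ne m$, Lemma A.2 with $\nu=\mu$ and $v^*=v_\lambda$ gives

$$L_\lambda(\hat v)\le C\Big(\frac\mu\lambda+1+\frac m\mu\Big)L_\lambda(v_\lambda).$$

This suffices because $m/\mu\le C\sqrt{D/\lambda}\le C\psi_t$. If $\mu=m$, then $k^\star=1$, and we let $\nu\downarrow m$. By Lemma A.2, the rational function $k\mapsto\hat\alpha(k)$ stays bounded as $k\uparrow1$. It therefore has a limit, which satisfies the same bound. $\square$

**Proof of Corollary 2.2:** We have $\hat k(n-q)=n\hat\kappa$ and $\hat\lambda\ge q$. At $\hat\kappa$, therefore, $\psi_t^2\le2D/\hat\lambda+(D/\hat\lambda)^2$. Apply Theorem 2.1(a). $\square$

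**Proof of Remark 2.3:** By the law of large numbers, the first two bounds in (A.1) hold with relative error $o_P(1)$. By independence and second moments, $\mathbf A^\top\mathbf U=O_P(\sqrt n)$ and $\|P\mathbf U\|=O_P(1)$. Hence (A.5) gives

$$|\hat L_\kappa-L_\lambda|\le\big(o_P(1)+O_P(1)\lambda^{-1/2}\big)L_\lambda$$

uniformly in $\lambda\in[1,n]$. Now argue as in (A.6). $\square$

## Appendix B: Proofs of Results in Section 3

All constants in this appendix are universal.

### B.1 Reduction to a Gaussian Sequence Model

For the lower bounds, take $B=0$, $Z=X$, $A\sim\mathcal N(0,I_q)$ and $U\sim\mathcal N(0,I_{1+d})$. Fix $N\ge n$ and write $\sqrt N\,\Pi=(y,F)$, with $y\in\mathbb R^q$ and $F\in\mathbb R^{q\times d}$. Let $(\hat y,\hat F)$ be $(y,F)$ plus independent standard Gaussian errors.

For any value of $\mathbf A$ with $\mathbf A^\top\mathbf A\preceq NI$, the conditional law of $\mathbf W$ is that of

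$$N^{-1/2}\mathbf A(\hat y,\hat F)+(I-\mathbf A\mathbf A^\top/N)^{1/2}\mathbf G',$$

where $\mathbf G'$ is an independent standard Gaussian matrix. Conditionally on such an $\mathbf A$, every method is therefore a randomized method based on $(\hat y,\hat F)$. Bayesian lower bounds for the latter carry over after multiplication by $\Pr(\mathbf A^\top\mathbf A\preceq NI)$.

For Theorem 3.1 we take $N=36n$, and Lemma C.2 bounds this probability below by $1-2e^{-8}$. For Theorem 3.2 we take $N=(\sqrt n+\sqrt q+n^{1/4})^2=(1+o(1))n$, and the probability tends to one. In the lower bound proofs for these two theorems, $\lambda$ denotes $N/\gamma$. This changes $\psi$ by a bounded factor in the first case and $\rho$ by a factor $1+o(1)$ in the second.

After multiplication by $\sqrt\lambda$, the variables under $\mathrm{do}(A:=\sqrt\gamma\,a)$ are

$$Y=y^\top a+\sqrt\lambda\,U_0,\qquad Z=F^\top a+\sqrt\lambda\,U_1,\qquad E[aa^\top]\preceq I .$$

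We take $a$ independent of $U$. Its law may depend on the model. Let $L(f)$ be the worst-case risk on this scale, and write $\mathcal E=L(f)/L^*-1$, where

$$L^*=\min_\alpha\big\{|y-F\alpha|^2+\lambda(1+|\alpha|^2)\big\}=\lambda+\lambda y^\top(\lambda I+FF^\top)^{-1}y.\tag{B.1}$$

The next two inequalities reduce arbitrary predictors to vectors. If $f$ is not square integrable under the law used to define the vector, its risk is infinite and we set the vector to zero.

**Family I.** Let $F=(F_1,0)$ with $F_1\in\mathbb R^{q\times p}$, and let $y=F_1\beta$. Then

$$L^*=\lambda+\lambda\beta^\top F_1^\top F_1(\lambda I+F_1^\top F_1)^{-1}\beta\le\lambda(1+|\beta|^2).\tag{B.2}$$

Fix $\sigma>0$. If $F_1^\top F_1\succeq\sigma^2I$, then $a=\sigma F_1(F_1^\top F_1)^{-1}\zeta$ with $\zeta\sim\mathcal N(0,I_p)$ is admissible. Under this intervention,

$$Z\sim\mathcal N\big(0,\mathrm{diag}((\lambda+\sigma^2)I_p,\lambda I_{d-p})\big),$$

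which does not depend on $F_1$ or $\beta$. Using this law, define $\hat\beta_j=E[f(Z)Z_j]/\sigma^2$ for $j\le p$. The risk is $\mathrm{Var}(Y\mid Z)+E[(f(Z)-E[Y\mid Z])^2]$. Bessel's inequality therefore gives

$$L(f)\ge\lambda+\frac{\lambda\sigma^2}{\lambda+\sigma^2}|\beta|^2+\frac{\sigma^4}{\lambda+\sigma^2}|\hat\beta-\beta|^2 .\tag{B.3}$$

We give $F_1$ i.i.d. $\mathcal N(0,s)$ entries, independent of $\beta$. The law of $\hat F$ then does not depend on $\beta$. With $r=s/(1+s)$,

$$\hat y\mid(\hat F,\beta)\sim\mathcal N\big(r\hat F_1\beta,\ (1+r|\beta|^2)I_q\big).\tag{B.4}$$

**Family II.** Let the first row of $(y,F)$ be $(y_0,x^\top)$, and let the other rows vanish. Under $a\sim\mathcal N(0,I)$, the risk of $f$ is

$$L^*+E[(f(Z)-b^\top Z)^2],\qquad b=\frac{y_0x}{\lambda+|x|^2}.$$

The density of $Z\sim\mathcal N(0,\lambda I+xx^\top)$ is at least $(1+|x|^2/\lambda)^{-1/2}$ times that of $\mathcal N(0,\lambda I)$. Define $\hat b=E[f(Z)Z]/\lambda$ under the latter law. Bessel's inequality and $L^*\le\lambda+y_0^2$ give

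$$\mathcal E\ge\frac{\lambda|\hat b-b|^2}{(\lambda+y_0^2)\sqrt{1+|x|^2/\lambda}}.\tag{B.5}$$

### B.2 The Minimax Rate

**Proof of Theorem 3.1:** Each construction below gives a prior under which the stated bound holds with probability at least $1/8$. After the reduction above, some model then has probability at least $1/10$. Throughout, $\xi$ denotes a vector of independent uniform signs.

*Step 1: the case $d\le2q$.* Use Family I with $p=\min\{d,\lceil q/2\rceil\}\ge d/4$. With $c_1$ from Lemma C.2, set

$$s=\max\Big\{\frac{4\lambda}{c_1q},\sqrt{\frac pq}\Big\},\qquad\sigma^2=c_1sq\ge4\lambda,\qquad\beta=\omega\xi,\qquad\omega^2=\frac{1+s}{100qs^2}.$$

The norm $|\beta|$ is constant and at most one. By (B.4), flipping one sign changes the law of the data by Kullback–Leibler divergence at most $2\omega^2qs^2/(1+s)=1/50$.

By Lemma C.3, with probability at least $4/15$, at least a quarter of the coordinates of $\hat\beta$ have the wrong sign. In that case $|\hat\beta-\beta|^2\ge|\beta|^2/4$. Also, $F_1^\top F_1\succeq\sigma^2I$ with probability at least $0.9$. On the intersection of these events, (B.2) and (B.3) give

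$$\mathcal E\ge\frac{(\sigma^4/4-\lambda^2)|\beta|^2}{2\lambda(\lambda+\sigma^2)}\ge c\,\frac p\lambda\Big(1+\frac1s\Big)\ge c'\Big(\frac d\lambda+\min\Big\{\frac{dq}{\lambda^2},\frac{\sqrt{dq}}\lambda\Big\}\Big).$$

Since $z\mapsto\min\{z,\sqrt z\}$ is subadditive, this is at least $c'\min\{\psi,\psi^2\}$. From now on, let $d>2q$.

*Step 2: a bound for moderate $\psi$.* Use Family II with $y_0^2=\lambda$, $x=\omega\xi$ and $\omega^2=\min\{1/100,\lambda/d\}$. Flipping one sign costs divergence $2\omega^2\le1/50$. By Lemma C.3 and (B.5), with probability at least $4/15$,

$$\mathcal E\ge c\min\{d/\lambda,1\}\ge(c/2)\min\{\psi^2,1\}.$$

The second inequality uses $\psi^2\le d/\lambda+(d/\lambda)^2$.

*Step 3: a bound for large $\psi$.* We use three priors on $F$, each with a scale $s$, and set $y=y_0e_1$ with $y_0^2=sd$. For each prior, (B.1) and Lemma C.2 give $L^*\le C\lambda$ with probability at least $0.9$. We show that $L(\hat f)\ge y_0^2/36$ with probability at least $0.225$. It then follows that $1+\mathcal E\ge c\,sd/\lambda$ with probability at least $1/8$.

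In (i) and (ii), we treat the sign of $\hat f(Z)$ as a test for the sign of $a_1$, based on the training data and one test point. Suppose that $|a_1|\ge1/3$ and that this test errs with probability at least $0.45$. Consider its conditional error probability given the parameters and $\hat f$. By Lemma C.3(c), this is at least $1/4$ with probability at least $4/15$. On that event, $L(\hat f)\ge y_0^2/36$.

(i) Let the first row of $F$ have i.i.d. $\mathcal N(0,s)$ entries, where $s^2=\lambda/(200d)$, and let the other rows vanish. Take $a=\pm e_1$ with equal probabilities. Given $a_1$, the $d$ pairs $(\hat F_{1i},Z_i/\sqrt\lambda)$ are i.i.d. centered Gaussian with covariance at least $I$. Only the off-diagonal entry $sa_1/\sqrt\lambda$ depends on the sign. By Lemma C.3(a), the divergence between the two laws is at most $4ds^2/\lambda=1/50$. Hence

$$1+\mathcal E\ge c\sqrt{d/\lambda}.$$

(ii) Let $q\ge2$ and $s^2=(q-1)/(800d)$. Put

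$$\theta=\frac{(0,\xi_2,\dots,\xi_q)^\top}{2\sqrt{q-1}},\qquad\Gamma=I+e_1\theta^\top+\theta e_1^\top .$$

The eigenvalues of $\Gamma$ lie in $[1/2,3/2]$. Let the columns of $F$ be i.i.d. $\mathcal N(0,s\Gamma^{-1})$. With $J$ uniform on $\{2,\dots,q\}$, take

$$w=\tfrac23\sqrt{q-1}\,e_J,\qquad a=\Gamma w .$$

Then $E[aa^\top]\preceq\frac49\Gamma^2\preceq I$ and $a_1=\xi_J/3$.

Given $(J,\xi)$, the $d$ pairs $(\hat F_{\cdot i},Z_i)$ are i.i.d. centered Gaussian with

$$\mathrm{Var}(\hat F_{\cdot i})=I+s\Gamma^{-1},\qquad\mathrm{Cov}(\hat F_{\cdot i},Z_i)=sw,\qquad\mathrm{Var}(Z_i)=s|w|^2+\lambda .$$

The last equality uses $w\perp e_1$. Thus neither the law of $Z_i$ nor the conditional mean of $\hat F_{\cdot i}$ given $Z_i$ depends on $\xi$. The conditional covariance is at least $I$. Flipping $\xi_J$ changes it by $s(\Gamma^{-1}-\Gamma'^{-1})$, whose squared Frobenius norm is at most

$$16s^2\|\Gamma-\Gamma'\|_F^2=32s^2/(q-1).$$

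The divergence is therefore at most $16ds^2/(q-1)=1/50$. Hence

$$1+\mathcal E\ge c\sqrt{dq}/\lambda .$$

(iii) Let $q=1$, and let the method be linear with coefficient $\hat\alpha$. Put $s=1/(10\sqrt d)$. Draw $s'$ uniformly from $\{s,3s\}$, and give $F$ i.i.d. $\mathcal N(0,s')$ entries. The two laws of the data have divergence at most $2ds^2=1/50$.

The two values of $r'=s'/(1+s')$ differ by a factor of at least two. So at most one of them satisfies $|y_0-r'\hat F\hat\alpha|<y_0/3$. By Lemma C.3(b), the true value violates this inequality with probability at least $0.45$.

Given $(\hat F,\hat\alpha,s')$, the variable $F\hat\alpha$ is symmetric about $r'\hat F\hat\alpha$. Hence $L(\hat\alpha)\ge(y_0-F\hat\alpha)^2\ge y_0^2/9$ with probability at least $0.225$. This gives $1+\mathcal E\ge c\sqrt d/\lambda$.

*Step 4: conclusion.* We have $\psi\le2\max\{\sqrt{d/\lambda},\sqrt{dq}/\lambda\}$. If $q=1$ and $\gamma\le n$, the first term is the maximum. So in every case covered by the theorem, one of the priors in Step 3 gives $1+\mathcal E\ge c\psi$. If $c\psi\ge2$, then $\mathcal E\ge c\psi/2$. Otherwise $\psi$ is bounded by a universal constant, and Step 2 gives the claim. $\square$

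### B.3 The Exact Constant

**Proof of Theorem 3.2:** *Upper bound.* Here $\lambda=n/\gamma$ and $k=n\kappa/(n-q)$, so $\mu_k=\lambda$. Take $t=2\log(1/\rho)\le2\log n$. Then $\psi_t^2\le8t^2\rho\to0$, and the event of Appendix A fails with probability at most $\rho^2$.

Let $v=v_\lambda/\sqrt{L_\lambda(v_\lambda)}$. Let $z_1,\dots,z_d$ be an $L_\lambda$-orthonormal basis of the vectors with first coordinate zero. On the event of Appendix A, (A.6) and the Cauchy–Schwarz inequality give, uniformly over the models,

$$\mathcal E_\kappa(\hat\alpha(k))\le(1+o(1))\sum_{j=1}^d\hat L_k(v,z_j)^2 .$$

Each $\hat L_k(v,z_j)$ has mean $L_\lambda(v,z_j)=0$. Fix $z=z_j$ and put

$$a=\|v\|_A^2,\qquad b=\|z\|_A^2,\qquad\chi=\langle v,z\rangle_A=-\lambda\langle v,z\rangle_U .$$

By (A.5), $\hat L_k(v,z)$ is a sum of terms of degree zero, one and two in $\mathbf U$. These terms are uncorrelated, because $\mathbf U$ is symmetric and the last term has constant conditional mean given $\mathbf A$. The Gaussian fourth moment formula gives their variances as

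$$\frac{ab+\chi^2}n,\qquad\frac{a(1-b)+b(1-a)-2\chi^2}\lambda,\qquad\frac{(1-a)(1-b)+\chi^2}{\lambda^2/\tau},$$

where

$$\tau=\|I-kP^\perp\|_F^2=q+\frac{(\lambda-q)^2}{n-q}\le\max\Big\{\lambda,\frac{qn}{n-q}\Big\}.$$

The three numerators are nonnegative and sum to one. Since $\lambda\le n$, we obtain

$$E[\hat L_k(v,z_j)^2]\le\max\{1/\lambda,\tau/\lambda^2\}\le(1+o(1))\rho/d .$$

Summing over $j$ proves the upper bound.

*Lower bound $d/\lambda$.* Fix $\omega>0$. Use Family II with $y_0=\lambda$, and give the coordinates of $x$ independent priors $\pi_\omega$ from Lemma C.4. As $d/\lambda\to0$, we have $\lambda\to\infty$, $|x|^2=o(\lambda)$ and $\partial b_j/\partial x_j=1+o(1)$. By (B.5),

$$\mathcal E\ge(1-o(1))|\hat b-b|^2/\lambda .$$

This remains true after projecting $\hat b$ onto $[-\omega,\omega]^d$, which contains $b$. The right-hand side is then $o(1)$, so it also bounds $\min\{\mathcal E,1\}$ from below. The Fisher information for each $x_j$ is one. Applying Lemma C.4 to each coordinate, conditionally on the others, gives

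$$E[\min\{\mathcal E,1\}]\ge\frac{1-o(1)}{1+\pi^2/\omega^2}\cdot\frac d\lambda .$$

*Lower bound $dq/\lambda^2$.* This bound is needed only along subsequences with $\lambda\le q$. There $\rho=(1+o(1))dq/\lambda^2$, and therefore $d/q\to0$. Fix $\eta,\omega>0$ and use Family I with $p=d$ and $s=\eta\lambda/q$. Give the coordinates of $\beta$ independent priors $\pi_{\omega'}$ with $\omega'=\omega/(s\sqrt q)$. Project $\hat\beta$ onto the support of this prior. Then $|\beta|^2$ and $|\hat\beta-\beta|^2$ are $O(\rho)$.

By Lemma C.2, there are deterministic $\sigma^2,\bar\sigma^2=(1+o(1))\eta\lambda$ such that all eigenvalues of $F^\top F$ lie in $[\sigma^2,\bar\sigma^2]$ with probability tending to one. On this event, (B.2) and (B.3) give

$$L(\hat f)-L^*\ge\frac{\sigma^4}{\lambda+\sigma^2}|\hat\beta-\beta|^2-(\bar\sigma^2-\sigma^2)|\beta|^2,$$

because $z\mapsto\lambda z/(\lambda+z)$ is 1-Lipschitz. Also, $L^*=(1+o(1))\lambda$, and $\mathcal E\ge0$ always. Hence

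$$E[\min\{\mathcal E,1\}]\ge\frac{\eta^2}{1+\eta}E|\hat\beta-\beta|^2-o(\rho).$$

By (B.4), the Fisher information for $\beta_j$ is at most $qs^2(1+2\beta_j^2)$. Lemma C.4 therefore gives

$$E[\min\{\mathcal E,1\}]\ge\frac{1-o(1)}{(1+\eta)(1+\pi^2/\omega^2)}\cdot\frac{dq}{\lambda^2}.$$

Letting $\omega\to\infty$ and $\eta\to0$ in the two lower bounds completes the proof. $\square$

### B.4 Parameters Below One

**Proof of Proposition 3.3:** We return to the notation and the event of Appendix A. Put $r=\max\{d,q\}$. Take $Z=X$ and standard Gaussian $A$ and $U$, with

$$Y=\sqrt{r/n}\,A_1+U_0,\qquad X=\sqrt{r/n}\,A_1e_1+U_1 .$$

Then $L_\mu(v)=r(1-\alpha_1)^2+\mu(1+|\alpha|^2)$, so $L_\mu(v_\mu)\le2\mu$. It suffices to prove $\|\hat v\|_A^2\ge cr$ for all $k\in[0,1)$.

Suppose first that $q>d$. We have $\mu_k\in[q,n]$, so Lemma A.1 applies with $\mu=\mu_k$ and $\delta^2\le2D/q$. The minimizer of $L_\mu$ has $\alpha_1=q/(q+\mu)\le1/2$. Hence $\hat\alpha_1(k)\le1/2+C\delta\le3/4$, which gives $\|\hat v\|_A^2\ge q/16$.

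Suppose now that $d>q$. Then $\nu=n-k(n-d)\in(d,n]$ satisfies the conditions of Lemma A.2, and we use the notation of its proof. By (A.1), $\|T\|\le2\sqrt d\le2\sqrt\nu$ and $\sigma^2\le2$. Thus $|p|\le2\sqrt\nu|w|$, and (A.4), (A.8) and (A.10) give

$$\nu(|w|+|s|)\le C(|x|+\sqrt Q).$$

By (A.7) and $\|GT^\top\|\le2\eta\nu$, it follows that $|Tu|\le C(|x|+\sqrt Q)$.

Let $(x^0,u^0,\sigma)$ be the coordinates belonging to $\alpha=0$. Then $x-x^0=T(u-u^0)$. By (A.1), $|x^0|^2\ge d/2$ and $|u^0|=|S^{-1}\mathbf U_1^\top\mathbf U_0|/n\le C\sqrt{D/n}$. Therefore

$$\sqrt{d/2}\le|x|+|Tu|+|Tu^0|\le C\big(|x|+\sqrt Q+\sqrt{dD/n}\big).$$

If the constant in the hypotheses is large enough, the last two terms contribute at most half of the left-hand side. Hence $|x|^2\ge cd$. $\square$

## Appendix C: Auxiliary Lemmas

The following facts are standard.

**Lemma C.1.** *Let $\mathbf V$ have $n$ i.i.d. rows distributed as $V\in\mathbb R^r$. Suppose that $E[VV^\top]=I$ and that $V$ satisfies the bound of Assumption 2.1(b) with constant $2K$. Let $P_0$ be a fixed orthogonal projection of rank $\ell$, and suppose that $P_0=I$ or $E[V]=0$. For $t\ge1$, with probability at least $1-e^{-t}/5$,*

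$$\|\mathbf V^\top P_0\mathbf V-\ell I\|\le C\big(\sqrt{\ell(r+t)}+r+t\big),$$

*where $C$ depends only on $K$.*

**Proof of Lemma C.1:** For a unit vector $w$, we have $\big||P_0\mathbf Vw|^2-\ell\big|\le C(\sqrt{\ell u}+u)$ with probability at least $1-2e^{-u}$. This is Bernstein's inequality if $P_0=I$, and the Hanson–Wright inequality if $E[V]=0$ (Vershynin, 2018, Theorems 2.8.1 and 6.2.1). Take a union bound over a $1/4$-net of the unit sphere with at most $9^r$ points. $\square$

**Lemma C.2.** *Let $G$ be an $\ell\times p$ standard Gaussian matrix with $\ell\ge p$. With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt p+u$ of $\sqrt\ell$. There is a universal $c_1>0$ such that $\Pr(G^\top G\succeq c_1\ell I)\ge0.9$ whenever $p\le\lceil\ell/2\rceil$.*

**Proof of Lemma C.2:** The first claim is Theorem II.13 of Davidson and Szarek (2001). It implies the second for large $\ell$. In the finitely many remaining cases, $G$ has full rank almost surely. $\square$

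**Lemma C.3.**

*(a) Two Gaussian laws with equal means and covariances $\Sigma_0,\Sigma_1\succeq I$ have Kullback–Leibler divergence at most $\frac12\|\Sigma_0-\Sigma_1\|_F^2$.*

*(b) Any test between two equally likely laws with divergence at most $1/50$ errs with probability at least $0.45$.*

*(c) A $[0,1]$-valued variable with mean at least $0.45$ is at least $1/4$ with probability at least $4/15$.*

**Proof of Lemma C.3:** In (a), the two directed divergences sum to $\frac12\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}\|_F^2$. In (b), Pinsker's inequality bounds the total variation distance by $0.1$. Part (c) is Markov's inequality applied to one minus the variable. $\square$

Applying (b) to each coordinate of a sign vector, as in Appendix B, is Assouad's method.

**Lemma C.4 (van Trees inequality; Gill and Levit, 1995).** *Let $\theta$ have density $\pi_\omega(\theta)=\omega^{-1}\cos^2(\pi\theta/(2\omega))$ on $[-\omega,\omega]$. Given $\theta$, let the observation be nondegenerate Gaussian, with mean and covariance smooth in $\theta$ and Fisher information $I(\theta)$. For every smooth $\phi$ and every estimator $\hat\phi$,*

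$$E[(\hat\phi-\phi(\theta))^2]\ge\frac{(E[\phi'(\theta)])^2}{E[I(\theta)]+\pi^2/\omega^2}.$$

## References

Chamberlain, G. and Imbens, G. (2004). Random effects estimators with many instrumental variables. *Econometrica* 72.

Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Donald, S. G. and Newey, W. K. (2001). Choosing the number of instruments. *Econometrica* 69.

Fuller, W. A. (1977). Some properties of a modification of the limited information estimator. *Econometrica* 45.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Jakobsen, M. E. (2021). *Causality and Generalizability: Identifiability and Learning Methods*. PhD thesis, University of Copenhagen. arXiv:2110.01430.

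Jakobsen, M. E. and Peters, J. (2022). Distributional robustness of K-class estimators and the PULSE. *The Econometrics Journal* 25.

Kania, L. and Wit, E. (2022). Causal regularization: on the trade-off between in-sample risk and out-of-sample risk guarantees. arXiv:2205.01593.

Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research* 21.

Kostin, J., Gnecco, N. and Yang, F. (2024). Achievable distributional robustness when the robust risk is only partially identified. *NeurIPS*.

Nagar, A. L. (1959). The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. *Econometrica* 27.

Qu, Z. and Kwon, Y. (2024). Distributionally robust instrumental variables estimation. arXiv:2410.15634.

Rothenhäusler, D., Meinshausen, N., Bühlmann, P. and Peters, J. (2021). Anchor regression: heterogeneous data meet causality. *Journal of the Royal Statistical Society B* 83.

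Shen, X., Bühlmann, P. and Taeb, A. (2023). Causality-oriented robustness: exploiting general additive interventions. arXiv:2307.10299.

Theil, H. (1958). *Economic Forecasts and Policy*. North-Holland.

Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. *Journal of Machine Learning Research* 24.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
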